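# The Width of the ROAD: Two-Sided Bounds on the Number of Selected Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regularized Optimal Affine Discriminant (ROAD) is used as a sparse classifier, but its authors left open how many features it selects. We study this question for two Gaussian classes with unit variances, $n$ observations and $p\ge n$ features. At most of order $\{n\log(p/\lambda_{\min})\}^{1/2}$ features are selected, simultaneously on any bounded part of the solution path, however dense the oracle is. Sharper results hold on that part of the path when the smallest covariance eigenvalue $\lambda_{\min}$ is bounded below and $(\log p)^3=o(n)$. A capped $L_1$ norm of the oracle bounds the count from below at every parameter, up to an additive logarithmic term. Until the oracle reaches the Fisher discriminant, the same norm bounds the count from above, up to a factor $\log p$ that cannot be removed. We also find the exact worst-case constant. In the equal correlation model that motivated ROAD, we obtain the exact limit of the normalized count. We show that the best excess error on the whole path has order $(n\log p)^{-1/2}$ in that model, although order $1/n$ is attainable there.

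## 1. Introduction

A classifier built from gene expression data is judged by its error and by the length of its list of genes. When the dimension $p$ exceeds the sample size $n$, the sample Fisher rule breaks down (Bickel and Levina, 2004). Independence rules with feature selection (Fan and Fan, 2008) give short lists but discard the correlations. The ROAD of Fan, Feng and Tong (2012), hereafter FFT, was designed to keep both advantages.

We use their model. The two classes are equally likely and have distributions $N_p(\mu_a\pm\mu,\Sigma)$, where $\mu\neq0$ and $\Sigma$ is a nonsingular correlation matrix. There are $n/2$ training observations from each class, and $p\ge n$ throughout. Let $\hat\mu_a$, $\hat\mu$ and $\hat\Sigma$ be the usual estimates, with divisor $n-2$ in the pooled covariance. ROAD solves
$$\hat w_c\in\mathop{\rm argmin}_{\|w\|_1\le c,\ w^T\hat\mu=1}w^T\hat\Sigma w \tag{1}$$
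and classifies by the sign of $\hat w_c^T(x-\hat\mu_a)$. Write $\hat R_c$ for the minimum in (1) and $\hat s_c=\|\hat w_c\|_0$. The oracle $w_c$ solves the same problem with $(\mu,\Sigma)$, and $s_c=\|w_c\|_0$.

The risk bound in Theorem 1 of FFT contains the term $\hat s_c\sqrt{(\log p)/n}$. In their Section 5.2 they ask for accurate bounds on the support sizes. In their discussion they ask for interpretable conditions on $(\mu,\Sigma)$ that control the sparsity of $\hat w_c$.

A small example shows the difficulty. Suppose that all correlations equal $\rho>0$ and that only the first feature differs in mean. The direction with weight 1 on that feature and weight $-1/k$ on $k$ others has variance $(1-\rho)(1+1/k)$. Its $L_1$ norm is 2 for every $k$. The constraint therefore does not discourage the use of more features, and the oracle uses all $p$. Any sparsity of the sample solution must be produced by noise. We shall see that the noise leaves about $\sqrt{n\log p}$ features, and that this order is the largest possible on bounded parts of the path when $\lambda_{\min}(\Sigma)$ is bounded below. The leftover variance $1/k$ then limits the accuracy of ROAD.

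Several earlier results bear on the question. Bak and Jensen (2014) found a gap in the proof of Theorem 1 of FFT and proved a risk bound that avoids $\hat s_c$, but they did not bound $\hat s_c$. Mai and Zou (2013) showed that the ROAD path is a Lasso path. Through this link, the selection theory of Mai, Zou and Yuan (2012) and Kolar and Liu (2015) applies when $\Sigma^{-1}\mu$ is sparse, its nonzero entries are large and an irrepresentable condition holds. The minimax theory of Cai and Zhang (2019) assumes sparsity and a bounded spectrum. The example above has neither.

In regression, the size bounds of Zhang and Huang (2008) and Bickel, Ritov and Tsybakov (2009) require a nearly sparse target and upper bounds on eigenvalues. Celentano, Montanari and Wei (2023) characterize the size when $p$ is proportional to $n$ and the spectrum is bounded.

The closest idea to ours is the degrees of freedom identity of Zou, Hastie and Tibshirani (2007), which equates the expected size of the Lasso with the covariance between noise and fit. For a fixed design and one fixed radius, that argument already gives an expected size $O(\sqrt{n\log p})$. Bellec and Zhang (2021) control the fluctuations in the identity and bound the mean and variance of the size. We prove an exponential version that holds along the whole path and accounts for the noise in $\hat\Sigma$. To our knowledge, the resulting lower bound at every parameter, the sharp constant and the exact rates under equal correlation are new.

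Section 2 describes the path. Section 3 gives the general bounds, and Section 4 treats equal correlation. Section 5 is a discussion, and the proofs are in the appendix.

## 2. The ROAD Path

The feasible set in (1) is random. It is convenient to index the same directions by a deterministic ball. Put
$$Q(b)=\tfrac12b^T\Sigma b-\mu^Tb,\qquad \hat Q(b)=\tfrac12b^T\hat\Sigma b-\hat\mu^Tb .$$
Let $b_L$ and $\hat b_L$ minimize $Q$ and $\hat Q$ over $\|b\|_1\le L$, and set
$$k_L=\|\hat b_L\|_0 .$$
The Fisher direction is $\beta=\Sigma^{-1}\mu$, and $b_L=\beta$ for $L\ge\|\beta\|_1$. For $L>0$, the vector $b_L$ is proportional to the oracle $w_c$ with $c=L/\mu^Tb_L$. The next lemma gives the sample counterpart; its second part is a form of the equivalence of Mai and Zou (2013).

**Lemma 1.** *The following hold almost surely.*

*(i) For every $L\ge0$, $\hat b_L$ is unique, $\|\hat b_L\|_1=L$ and $k_L<n$. The path is continuous, and its support size takes every value $0,1,\dots,k_L$ on $[0,L]$.*

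*(ii) If (1) is feasible and $\hat R_c>0$, then $\hat w_c$ is unique and equals $\nu\hat b_{c/\nu}$ for some $\nu\ge\hat R_c$. Conversely, for $L>0$, the vector $\hat b_L/\hat\mu^T\hat b_L$ solves (1) with $c=L/\hat\mu^T\hat b_L$.*

*(iii) For $\lambda,\gamma>0$, every nonzero minimizer of $\frac12w^T\hat\Sigma w+\lambda\|w\|_1+\frac\gamma2(w^T\hat\mu-1)^2$ is a positive multiple of some $\hat b_L$.*

The objective in (iii) is the one that FFT compute. Statements that hold simultaneously in $L$ therefore cover their algorithm with any data-driven tuning. We exclude budgets with $\hat R_c=0$. There the direction fits the training data exactly, and (1) need not determine its support.

## 3. Asymptotic Property

### 3.1 A Ceiling on the Number of Features

The first result assumes no sparsity and holds in finite samples.

**Theorem 1.** *Let $\ell_*=\log\{p/\lambda_{\min}(\Sigma)\}$. There is an absolute constant $C$ such that, with probability at least $1-C/p$,*
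$$k_L\le C\big(L\sqrt{n\ell_*}+\ell_*\big)\qquad\text{for all }L\ge0 .$$
*On the same event, $\hat s_c\le C\{(c/\hat R_c)\sqrt{n\ell_*}+\ell_*\}$ for every feasible $c$ with $\hat R_c>0$.*

**Remark 1.** The smallest eigenvalue enters only through a logarithm, and the largest does not enter. The oracle may have $s_c=p$.

### 3.2 Two-Sided Bounds

The remaining results are for $n\to\infty$, with $p$, $\mu$ and $\Sigma$ allowed to depend on $n$.

**Condition 1.** $(\log p)^3=o(n)$, and $\lambda_{\min}(\Sigma)\ge\sigma_0^2$ for a constant $\sigma_0>0$.

The eigenvalue condition is the one in Theorem 1 of FFT. Let $\psi(x)=x\sqrt{\log(e/x)}$ for $0<x\le1$, with $\psi(0)=0$ and $\psi(x)=1$ for $x>1$.

**Theorem 2.** *Assume Condition 1 and fix $L_0>0$. There is $C=C(\sigma_0,L_0)$ such that, with probability tending to one,*
$$k_L\ \ge\ \frac1C\sum_{j=1}^p\psi\big(\sqrt n\,|b_{L,j}|\big)-C\log p\qquad\text{for all }L\le L_0, \tag{2}$$
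$$k_L\ \le\ C\sum_{j=1}^p\min\big\{\log p,\ \sqrt{n\log p}\,|b_{L,j}|\big\}+C\log p\qquad\text{for all }L\le\min(L_0,\|\beta\|_1). \tag{3}$$

**Remark 2.** Define the capped norm $N_L=\sum_j\min(1,\sqrt n\,|b_{L,j}|)$. In the range of (3),
$$N_L/C-C\log p\ \le\ k_L\ \le\ C(N_L+1)\log p .$$
Up to logarithms, ROAD is thus sparse if and only if $N_L$ is small. This is a condition of the kind that FFT asked for. It compares the sample and oracle directions at the same radius $L$, not at the same $c$. If coordinates smaller than $n^{-1/2}p^{-\epsilon}$ carry a fixed amount of $L_1$ mass, for a fixed $\epsilon>0$, then both bounds have order $\sqrt{n\log p}$.

No bound that depends only on the oracle can close the logarithmic gap in general.

**Proposition 1.** *Assume Condition 1 with $\Sigma=I$. Let $S$ be a set of size $s$, where $s\to\infty$ and $s\le\sqrt{n/\log p}$. Both $\mu=(1+1/s)\mathbf 1_S$ and $\mu=\mathbf 1_S/s$ give $b_1=\mathbf 1_S/s$ and $N_1=s$. With probability tending to one, $k_1\le s$ in the first case and $k_1\ge s(\log p)/C$ in the second.*

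### 3.3 The Sharp Constant

Put $\omega_n=\{n\log(p^2/n)\}^{1/2}$. This has order $\sqrt{n\log p}$ because $p\ge n$.

**Theorem 3.** *(i) Assume Condition 1 and fix $L_0,\epsilon>0$. With probability tending to one, every feasible $c$ with $c\le L_0\hat R_c$ satisfies*
$$\frac{\hat s_c}{\omega_n}\ \le\ \left\{\frac{(c^2-\hat R_c)_+}{\hat R_c(1+\hat R_c)}\right\}^{1/2}+\epsilon .$$

*(ii) Let $(\log p)^3=o(n)$, and fix $c>0$ and $0<R<c^2$. There are parameters satisfying Condition 1 for which, in probability,*
$$\hat R_c\to R,\qquad \frac{\hat s_c}{\omega_n}\to\left\{\frac{c^2-R}{R(1+R)}\right\}^{1/2}.$$

## 4. Equal Correlation Setting

We now turn to the model of Section 6.1 of FFT. For fixed $\rho\in(0,1)$, $s\ge1$ and $\mu_0>0$, let
$$\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^T,\qquad \mu=\mu_0\mathbf 1_S,\qquad S=\{1,\dots,s\}. \tag{4}$$
The smallest budget for which the oracle exists is $1/\mu_0$. The budget of the Fisher discriminant tends to $2/\mu_0$.

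### 4.1 Number of Features

For $0\le\kappa\le1$, define
$$x_\kappa=\frac{\mu_0}{(1-\rho)/s+2\rho(1-\kappa)},\qquad q_\kappa=x_\kappa^2\Big\{\frac{1-\rho}{s}+\rho(1-\kappa)^2\Big\}.$$

**Theorem 4.** *In model (4), let $(\log p)^3=o(n)$ and $c=(1+\kappa)/\mu_0$ with $0<\kappa\le1$ fixed. Then, in probability,*
$$\frac{\hat s_c}{\omega_n}\to\kappa x_\kappa\Big(\frac{1-\rho}{1+q_\kappa}\Big)^{1/2}.$$

**Remark 3.** The term $\hat s_c\sqrt{(\log p)/n}$ in the risk bound of FFT therefore has order $\log p$ in this model. No estimate of $\hat s_c$ can make it small.

### 4.2 Misclassification Rate

Let $W(\hat\delta_c)$ be the error of ROAD given the training data. Let $W(\delta_F)=\Phi(-\Delta_p^{1/2})$ be the Bayes error, where $\Delta_p=\mu^T\Sigma^{-1}\mu$. Define
$$\mathcal E_n=\inf_{c:\ \hat R_c>0}W(\hat\delta_c)-W(\delta_F),$$
where the infimum is over feasible budgets. The choice of $c$ may use both the data and the true parameters, and $c$ need not be bounded.

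**Theorem 5.** *In model (4), let $(\log p)^3=o(n)$. There is $C=C(\rho,s,\mu_0)$ such that*
$$P\Big\{\mathcal E_n\ge\frac{1}{C\sqrt{n\log p}}\Big\}\to1,\qquad\text{and}\qquad \mathcal E_n=O_p\Big(\frac1{\sqrt{n\log p}}\Big).$$

**Remark 4.** This rate is a limitation of the method. Set to zero the entries of $\hat\mu$ smaller than $2\sqrt{(\log p)/n}$ in absolute value, and project the result orthogonally to $\mathbf 1$ to get $w$. With probability tending to one, exactly the entries in $S$ are kept. Hence $v=w/(1-\rho)-\beta$ satisfies $v^T\Sigma v=O_p(1/n)$. By (17) below, the excess error of $w$ is $O_p(1/n)$. This rule uses the form of $\Sigma$, but not $\rho$, $S$ or $\mu_0$.

**Remark 5.** Dalalyan, Hebiri and Lederer (2017) and Zhang, Wainwright and Jordan (2017) constructed degenerate or nearly degenerate regression designs on which the Lasso is slow for every tuning. Here the smallest eigenvalue is $1-\rho$. The slow rate comes from the dense part of $\beta$, which is a sparse-plus-dense vector in the sense of Chernozhukov, Hansen and Liao (2017).

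### 4.3 Numerical Comparison

FFT simulate (4) with $n=600$, $p=1000$, $s=10$ and $\mu_0=1/2$. At $\kappa=1$, Theorem 4 gives the approximation $5\omega_n/\sqrt{3.5-\rho}$.

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Theorem 4 with $\kappa=1$ | 181 | 186 | 193 | 199 | 207 |
| Median in Table 2 of FFT | 117.5 | 136.5 | 138.5 | 170.5 | 151.5 |

Their penalty is cross-validated and $p$ is moderate, so this comparison does not test the constant. The formula does reproduce the magnitude of the counts and their weak dependence on $\rho>0$. At $\rho=0$, where the oracle is sparse, their median is 16.

## 5. Discussion

An oracle coefficient larger than $n^{-1/2}$ accounts, up to logarithms, for one selected feature. Mass spread over smaller coefficients accounts for about $\sqrt n$ features per unit. When correlated features are useful only in large numbers, this rate of exchange also limits the accuracy of ROAD.

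Our proofs use Gaussianity. Theorems 2 and 3 concern a bounded range of radii, and we have not shown that the logarithm of $\lambda_{\min}$ in Theorem 1 is necessary. The multi-class proposal of FFT is nonconvex and is not covered by our argument.

## Appendix: Proofs

Write $\ell=\log p$, $a_n=\sqrt{\ell/n}$, $m=n-2$ and $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$. The unit diagonal gives $\|\Sigma v\|_\infty\le\|v\|_\Sigma\le\|v\|_1$. For a matrix, $\|H\|$ is the operator norm and $H_S$ is a principal submatrix. Subvectors are padded with zeros when needed.

We may write $\hat\mu=\mu+e$ and $\hat\Sigma=X^TX/m$. Here $e\sim N(0,\Sigma/n)$, the $m$ rows of $X$ are independent $N(0,\Sigma)$, and $e$, $X$ and $\hat\mu_a$ are independent.

We use three standard facts. In the first two, $G$ is a standard Gaussian $m\times k$ matrix and $u\ge1$.

* **(F1)** With probability at least $1-2\exp(-u^2/2)$, the singular values of $G$ lie within $\sqrt k+u$ of $\sqrt m$, for $k\le m$ (Davidson and Szarek, 2001).
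* **(F2)** Let $T\subset\mathbb R^k$ be bounded and symmetric, and let $g\sim N(0,I)$. With probability at least $1-2\exp(-u^2)$, we have $\sup_T\big|\|Gx\|_2-\sqrt m\|x\|_2\big|\le C(E\sup_Tg^Tx+u\sup_T\|x\|_2)$ (Liaw et al., 2017).
* **(F3)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It falls below its mean by more than $u$ with probability at most $\exp(-u^2/2)$ (Boucheron, Lugosi and Massart, 2013).

Apply (F2) to the image of the unit $L_1$ ball under $\Sigma^{1/2}$, and apply a union bound to $e$. With probability $1-O(p^{-3})$,
$$\|e\|_\infty\le Ca_n,\qquad \big|(v^T\hat\Sigma v)^{1/2}-\|v\|_\Sigma\big|\le Ca_n\|v\|_1\quad\text{for all }v. \tag{5}$$

### A.1 Proof of Lemma 1

(i) Since $p>m$, almost surely $\hat\mu$ is outside the range of $\hat\Sigma$. Any minimizer $b$ therefore has $\|b\|_1=L$ and
$$\hat\mu-\hat\Sigma b=\lambda z,\qquad z\in\partial\|b\|_1,\qquad \lambda=\|\hat\mu-\hat\Sigma b\|_\infty>0. \tag{6}$$
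Let $S$ be its support and $E=\{j:|z_j|=1\}\supset S$. By (6), $\hat\mu_E$ lies in the span of $z_E$ and the columns of $\hat\Sigma_{E,S}$. Given $X$, there are finitely many such subspaces, and $\hat\mu$ has a density. Hence, almost surely, $|E|\le\min(|S|,m)+1$ for all $L$ and all minimizers.

Two minimizers share $Xb$, and hence $z$ and $E$. Their difference $d$ is supported on $E$, with $Xd=0$ and $z^Td=0$. Almost surely $X$ is injective on each of the finitely many subspaces of dimension at most $m$ that arise in this way. So $d=0$. Uniqueness and compactness give continuity of the path.

By continuity, the supports at radii near $L$ contain $S$ and are contained in $E$. They thus have size $k_L$ or $k_L+1$. If an intermediate size $j$ were omitted, the radii with size below $j$ and those with size above $j$ would split an interval into two nonempty open sets, which is impossible.

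(ii) The solutions of (1) share multipliers $\nu$ and $\lambda'\ge0$ such that $\nu\hat\mu-\hat\Sigma w\in\lambda'\partial\|w\|_1$. Multiplying by $w$ gives $\nu=\hat R_c+\lambda'\|w\|_1\ge\hat R_c>0$. As $\hat\mu$ is outside the range of $\hat\Sigma$, we have $\lambda'>0$ and so $\|w\|_1=c$. Thus $w/\nu$ satisfies (6) with $L=c/\nu$. Conversely, (6) gives
$$\hat\mu^T\hat b_L=\hat b_L^T\hat\Sigma\hat b_L+\lambda L>0, \tag{7}$$
and dividing (6) by this number gives the optimality conditions for (1).

(iii) The same inclusion holds with $\lambda'=\lambda$ and $\nu=\gamma(1-\hat\mu^Tw)$. Multiplying by $w$ gives $\nu\hat\mu^Tw>0$, which forces $\nu>0$. ∎

### A.2 Proof of Theorem 1

The main tool is a nonlinear change of variables for a Gaussian measure, in the spirit of Ramer (1974). Its Jacobian is exponential in the support size. We allow approximate solutions so that a finite grid of multipliers suffices.

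**Lemma 2.** *Let $y\sim N_p(y_0,V)$. Fix $H\succeq0$, $\lambda\ge0$, $a\in\mathbb R$, $b^\circ\in\mathbb R^p$, an integer $K$ and $P\ge\max(p,2)$. Suppose that*

* *$\|H\|,\|V\|,\|V^{-1}\|,|a|,\|b^\circ\|_2\le P$;*
* *$\|H_S^{-1}\|\le P$ for $|S|\le K$;*
* *$(H+aV)_S\succ0$ for $|S|\le2K$.*

*For $\chi>0$, the following holds with probability at least $1-\exp(-\chi)$. If $\|y-y_0\|_2\le P$, then every $b$ with $\|b\|_2\le P$, support $S$ of size at most $K$, and $\|y-Hb-\lambda z\|_2\le P^{-20}$ for some $z\in\partial\|b\|_1$, satisfies*
$$\log\det(I+aV_SH_S^{-1})\le a(y-y_0)^Tv+\tfrac12a^2v^TVv+\chi+1,\qquad v=b-b^\circ. \tag{8}$$

*Proof.* **Step 1 (an injection).** Put $\eta=P^{-17}$. For a sign vector $\pi\in\{-1,0,1\}^p$ with support $S$ of size at most $K$, define
$$b_\pi(y)=H_S^{-1}\{y_S-(\lambda+\eta)\pi_S\},\qquad T_\pi(y)=y+aV\{b_\pi(y)-b^\circ\}.$$
Let $C_\pi$ be the set of $y$ for which $b_\pi(y)$ has signs $\pi$ and $y-Hb_\pi(y)\in(\lambda+\eta)\partial\|b_\pi(y)\|_1$. The affine map $T_\pi$ has determinant $J_\pi=\det(I+aV_SH_S^{-1})>0$.

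Suppose $T_\pi(y)=T_{\pi'}(y')$ with $y\in C_\pi$ and $y'\in C_{\pi'}$. Put $d=b_\pi(y)-b_{\pi'}(y')$, so that $y-y'=-aVd$. Monotonicity of the subdifferential gives $d^T(y-y')\ge d^THd$. Hence $d^T(H+aV)d\le0$. Since $d$ has at most $2K$ nonzero entries, $d=0$ and $\pi=\pi'$. The sets $T_\pi(C_\pi)$ are therefore disjoint. If $\varphi$ is the density of $y$, it follows that
$$\sum_\pi\int_{C_\pi}J_\pi\,\varphi\{T_\pi(y)\}\,dy\le1. \tag{9}$$

**Step 2 (approximate solutions).** Let $A_\pi$ be the set of $y$ with $\|y-y_0\|_2\le P$ for which some admissible $b$ with signs $\pi$ violates (8). For such a pair, write $y=Hb+\lambda z+r$. Put $u_\pi=\eta(H+I)\pi$ and $d=H_S^{-1}r_S$. Then $\|d\|_2\le P^{-19}$ and
$$b_\pi(y+u_\pi)=b+\eta\pi+d,$$
which has signs $\pi$. For $j\notin S$, coordinate $j$ of $y+u_\pi-Hb_\pi(y+u_\pi)$ is $\lambda z_j+r_j-(Hd)_j$. Its absolute value is at most $\lambda+\eta$. Thus $A_\pi+u_\pi\subset C_\pi$.

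Moreover, $T_\pi(y+u_\pi)$ differs from $y+aVv$ by $u_\pi+aV(\eta\pi+d)$, which has norm at most $P^{-12}$. This changes $\log\varphi$ by at most $P^{-11}(P+2P^3+1)\le1$. Since (8) is violated,
$$J_\pi\,\varphi\{T_\pi(y+u_\pi)\}\ge\exp(\chi)\,\varphi(y)\qquad\text{on }A_\pi .$$
Integrating and using (9), we find that the probabilities of the sets $A_\pi$ sum to at most $\exp(-\chi)$. ∎

We now prove the theorem. Since $k_L<n$, we may assume that $n\ge20$, $\ell_*\le n$ and $0<L\le\sqrt n$. Put $K=m/2$. For $|S|=k\le K$, the matrix $G_S=X_{\cdot S}\Sigma_S^{-1/2}$ is standard Gaussian. With probability $1-O(1/p)$, all these matrices satisfy
$$\|G_S\|_F^2\le Cmk,\qquad s_{\min}(G_S)\ge p^{-5/2}.$$

The first bound follows from a chi-squared tail bound, a union bound and $\log p\le n$. For the second, the distance from one column to the span of the others is at most $p^{-2}$ with probability at most $p^{-2(m-k+1)}$. This permits a union bound over columns and sets. The smallest singular value is at least $k^{-1/2}$ times the least such distance.

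Condition on such an $X$. Apply Lemma 2 with
$$y=\hat\mu,\quad H=\hat\Sigma,\quad V=\Sigma/n,\quad b^\circ=0,\quad a=\alpha n,\quad P=\{p/\lambda_{\min}(\Sigma)\}^{C}.$$
Let $\alpha$ range over the powers of 2 in $[1/(2n),1]$. On (5), the multiplier in (6) lies within $P$ of $\|\mu\|_\infty$. Let $\lambda$ range over a grid of mesh $P^{-21}$ in the nonnegative part of that interval. A union bound with $\chi=C\ell_*$ shows that (8) holds for every $\hat b_L$ with $k_L\le K$.

The eigenvalues of $G_S^TG_S/m$ have average at most $C$, and $x\mapsto\log(1+\alpha/x)$ is convex and decreasing. The left side of (8) is therefore at least $k_L\log(1+\alpha/C)$. This gives
$$k_L\le C\big(n\|e\|_\infty L+\alpha nL^2+\ell_*/\alpha\big).$$
Choosing $\alpha$ within a factor 2 of $\min\{1,L^{-1}\sqrt{\ell_*/n}\}$ proves the bound when $k_L\le K$.

If $k_L>K$, Lemma 1 gives a smaller radius at which the size is exactly $K$. The bound at that radius suffices, because $k_L<n\le3K$. The statement about $\hat s_c$ follows from Lemma 1(ii). ∎

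### A.3 Proof of Theorem 2

From here on Condition 1 holds, $n$ is large, and constants may depend on $\sigma_0$ and $L_0$. We first express $k_L$ as an inner product between the noise and the fit.

**Lemma 3.** *Fix $b^\circ\ne0$ with $\|b^\circ\|_1\le L_0+1$, and put $q=\|b^\circ\|_\Sigma^2$ and $t^2=(1+q)/n$. There is a random vector $\xi\sim N(0,t^2\Sigma)$ with the following property. For fixed $\alpha\in(0,1/4]$, on the event of Theorem 1 and outside an event of probability $O(p^{-3})$:*

*(a) for all $\|b\|_1\le L_0$, with $v=b-b^\circ$,*
$$\big|(\hat Q-Q)(b)-(\hat Q-Q)(b^\circ)+\xi^Tv\big|\le C(a_n\|v\|_\Sigma+a_n^2);$$

*(b) for all $L\le L_0$, with $v=\hat b_L-b^\circ$,*
$$|k_L-\xi^Tv/t^2|\le C\big(\alpha k_L+\alpha n\|v\|_\Sigma^2+\ell/\alpha\big).$$

*The constant $C$ does not depend on $\alpha$.*

*Proof.* Put $f=\Sigma b^\circ/\sqrt q$ and $U=Xb^\circ/\sqrt q\sim N(0,I_m)$. The matrix $X-Uf^T$ is independent of $U$ and has independent $N(0,\Sigma-ff^T)$ rows. With $u=U/\|U\|_2$, define
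$$h=(X-Uf^T)^Tu,\qquad x=\|U\|_2f+h,\qquad H=X^T(I-uu^T)X/m+ff^T .$$
Then $h\sim N(0,\Sigma-ff^T)$ is independent of $(U,H,e)$, and
$$\hat\Sigma=H-ff^T+xx^T/m .$$
Take an independent $g_0\sim N(0,1)$ and set $\xi=e-\sqrt{q/n}\,(h+g_0f)$. This has the stated distribution. We work on the event where (5) holds and $|\|U\|_2-\sqrt n|$, $\|h\|_\infty$ and $|g_0|$ are at most $C\sqrt\ell$. Note that $|f^Tv|\le\|v\|_\Sigma$.

(a) We have
$$(\hat Q-Q)(b)-(\hat Q-Q)(b^\circ)=\tfrac12v^T(\hat\Sigma-\Sigma)v+v^T(\hat\Sigma-\Sigma)b^\circ-e^Tv .$$
The first term is $O(a_n\|v\|_\Sigma+a_n^2)$ by (5). Also,
$$(\hat\Sigma-\Sigma)b^\circ=\sqrt q\,\big\{(\|U\|_2^2/m-1)f+\|U\|_2h/m\big\}.$$
The last two terms therefore sum to $-\xi^Tv$, up to an error of the same order.

(b) Theorem 1 gives $k_L\le K=\lceil C\sqrt{n\ell}\,\rceil$. The matrix $m(H-ff^T)$ is Wishart with $m-1$ degrees of freedom and scale $\Sigma-ff^T$. Since $K\ell/n\to0$, (F1) and a union bound give, with probability $1-O(p^{-3})$,
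$$(1-\alpha)\Sigma_S\preceq H_S\preceq(1+\alpha)\Sigma_S\qquad\text{for all }|S|\le2K. \tag{10}$$

Equation (6) can be written as $y-H\hat b_L=\lambda z$, where
$$y=\hat\mu-\theta h/\sqrt n+\theta'f,\qquad \theta=\sqrt n\,x^T\hat b_L/m,\qquad \theta'=f^T\hat b_L-\|U\|_2\,x^T\hat b_L/m .$$
The numbers $\theta$, $\theta'$ and $\lambda-\|\mu\|_\infty$ are bounded, and
$$\theta=\sqrt q+O(\|v\|_\Sigma+a_n). \tag{11}$$

For deterministic $(\theta,\theta')$, the vector $y$ is Gaussian and independent of $H$. Its covariance is
$$V=\{(1+\theta^2)\Sigma-\theta^2ff^T\}/n,\qquad \Sigma/n\preceq V\preceq(1+\theta^2)\Sigma/n .$$
Condition on $H$ and apply Lemma 2 with $P=p^C$ and both values $a=\pm\alpha n/(1+\theta^2)$. Do this on a grid of mesh $P^{-22}$ in $(\theta,\theta',\lambda)$, with $\chi=C\ell$. The hypotheses follow from (10). We obtain (8) for all $L\le L_0$, with $\theta$ rounded to the grid. Rounding preserves (11).

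By (10) and interlacing, the eigenvalues of $|a|V_SH_S^{-1}$ lie in $(0,1/3]$, and all but one equal $\alpha+O(\alpha^2)$. Thus (8) gives, for both signs,
$$\pm\alpha k_L\le\pm\alpha n\,\frac{(e-\theta h/\sqrt n)^Tv}{1+\theta^2}+C\big(\alpha^2k_L+\alpha^2n\|v\|_\Sigma^2+\ell\big).$$
The fraction is a $Ca_n$-Lipschitz function of $\theta$. By (11), it equals $\xi^Tv/(1+q)+O(a_n\|v\|_\Sigma+a_n^2)$. Divide by $\alpha$ and use $na_n\|v\|_\Sigma\le\alpha n\|v\|_\Sigma^2+\ell/\alpha$. ∎

**A grid on the oracle path.** Put $\lambda_L=\|\mu-\Sigma b_L\|_\infty$, so that $(\mu-\Sigma b_L)^Tb_L=\lambda_LL$. For $L\le L'$, Hölder's inequality gives
$$\|b_{L'}-b_L\|_\Sigma^2\le(\lambda_L-\lambda_{L'})(L'-L)\le\|b_{L'}-b_L\|_\Sigma\,(L'-L).$$
Let $\delta=p^{-2}$. For $0<L\le L_0$, let $L'$ be the least multiple of $\delta$ with $L'\ge L$. Set
$$b^\circ=b_{L'},\qquad \hat v=\hat b_L-b^\circ ,$$
and let $q$, $t$ and $\xi$ be attached to $b^\circ$ by Lemma 3. Then $\|b^\circ-b_L\|_\Sigma\le\delta$. There are $O(p^2)$ grid points, so with probability $1-O(1/p)$, Lemma 3 and the bound $\|\xi\|_\infty\le Ca_n$ hold at all of them.

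Let $F_L$ be the set of maximizers of $(\mu-\Sigma b^\circ)^Tb$ over $\|b\|_1\le L$. If $b^\circ=\beta$, it is the whole ball. In all cases it contains every vector of $L_1$ norm $L_*=\|b^\circ\|_1L/L'$ whose nonzero entries have the signs of the corresponding entries of $b^\circ$.

We have $Q(b)-Q(b^\circ)=\frac12\|b-b^\circ\|_\Sigma^2-(\mu-\Sigma b^\circ)^T(b-b^\circ)$. Hence $\hat Q(\hat b_L)\le\hat Q(b)$ and Lemma 3(a) give
$$\xi^T\hat v-\tfrac14\|\hat v\|_\Sigma^2\ \ge\ \xi^T(b-b^\circ)-\|b-b^\circ\|_\Sigma^2-Ca_n^2\qquad\text{for all }b\in F_L. \tag{12}$$
The choice $b=b^\circ L/L'$ yields
$$\|\hat v\|_\Sigma^2\le4\xi^T\hat v+Ca_n^2=O(a_n). \tag{13}$$
Insert the first inequality of (13) in Lemma 3(b) and take $\alpha$ small. For each fixed $\epsilon>0$,
$$|k_L-\xi^T\hat v/t^2|\le\epsilon k_L+C_\epsilon\ell\qquad\text{for all }0<L\le L_0. \tag{14}$$

**The upper bound.** If $L\le\|\beta\|_1$, then $\|\hat b_L\|_1\le\|b^\circ\|_1$. With $J=\{j:|b_j^\circ|>a_n\}$, this implies $\|\hat v\|_1\le2\|\hat v_J\|_1+2\|b^\circ_{J^c}\|_1$. Therefore
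$$\xi^T\hat v\le Ca_n\big(|J|^{1/2}\|\hat v\|_\Sigma+\|b^\circ_{J^c}\|_1\big).$$
Together with (13), this gives $\xi^T\hat v\le C(a_n^2|J|+a_n\|b^\circ_{J^c}\|_1+a_n^2)$. Now (14) gives (3) with $b^\circ$ in place of $b_L$. The replacement changes the sum by $O(1)$.

**The lower bound.** We round the coordinates of $b^\circ$ independently, each in the direction of its own noise. Independence removes the off-diagonal entries of $\Sigma$ from the cost.

For $0<r\le1/2$, let $\tau(r)=\Phi^{-1}(1-r)$ and $M(r)=E\{Z\mid Z>\tau(r)\}$, where $Z\sim N(0,1)$. Then $M(r)>0.79$, and $M(r)\sim\sqrt{2\log(1/r)}$ as $r\to0$.

**Lemma 4.** *Put $r_j=\min\{1/2,\ |b_j^\circ|/(t\sigma_0)\}$ and fix $\epsilon\in(0,1)$. With probability $1-O(1/p)$, for all $0<L\le L_0$ and all $d\in[0,1]^p$,*
$$k_L\ge(1-\epsilon)\,\sigma_0^2\sum_{j:\,b_j^\circ\ne0}d_jr_j\{M(r_j)-8d_j\}-C_\epsilon\ell .$$

*Proof.* Let $\pi$ be the sign vector of $b^\circ$. Let $\mathcal K$ be the convex set of $u$ that vanish off the support of $b^\circ$ and satisfy $\pi_j(b_j^\circ+u_j)\ge0$ for all $j$.

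For $u\in\mathcal K$, rescale $b^\circ+u$ to have $L_1$ norm $L_*$; if it is zero, use $b^\circ L/L'$ instead. This gives $b\in F_L$ with $\|b-b^\circ-u\|_1\le|\pi^Tu|+\delta$. By (12),
$$\xi^T\hat v\ge\Gamma-Ca_n^2,\qquad \Gamma=\max_{u\in\mathcal K}\big\{\xi^Tu-4\|u\|_\Sigma^2-4(\pi^Tu)^2\big\}.$$

Write $\xi=t\Sigma^{1/2}Z$ with $Z$ standard Gaussian. The maximizer $u^*$ is unique, and $\nabla_Z\Gamma=t\Sigma^{1/2}u^*$. Strong concavity and $0\in\mathcal K$ give $\Gamma\ge4\|u^*\|_\Sigma^2$. Hence $\sqrt\Gamma$ is $(t/4)$-Lipschitz in $Z$. By (F3), with probability $1-O(p^{-3})$,
$$\sqrt\Gamma\ge\sqrt{E\Gamma}-Ct\sqrt\ell .$$
Since $\Gamma$ depends only on the grid point, this holds for all $L$ with probability $1-O(1/p)$.

To bound $E\Gamma$, represent $\xi$ as $t(\sigma_0g+g')$, with independent $g\sim N(0,I)$ and $g'\sim N(0,\Sigma-\sigma_0^2I)$. On the support of $b^\circ$, put
$$u_j=\pi_jd_jt\sigma_0\big[\mathbb I\{\pi_jg_j>\tau(r_j)\}-r_j\big].$$
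Then $u\in\mathcal K$, because $t\sigma_0r_j\le|b_j^\circ|$. The coordinates are independent and centred, so
$$E\|u\|_\Sigma^2=E(\pi^Tu)^2\le t^2\sigma_0^2\sum_jd_j^2r_j,\qquad E\,\xi^Tu=t^2\sigma_0^2\sum_jd_jr_jM(r_j).$$
Thus $E\Gamma\ge t^2\sigma_0^2\sum_jd_jr_j\{M(r_j)-8d_j\}$ for every $d$. The lemma follows from (14). ∎

Take $d_j=1/20$. Each summand is then at least $\psi(\sqrt n|b_j^\circ|)/C$. The function $\psi$ is nondecreasing and subadditive, and $\|b^\circ-b_L\|_\infty\le Cp^{-2}$. Replacing $b^\circ$ by $b_L$ therefore changes the sum of these terms by $O(1)$. This proves (2) and completes the proof of Theorem 2. ∎

We record another consequence of Lemma 4. Suppose that a set of coordinates of $b^\circ$, each of exact order $1/p$, carries $L_1$ mass $A$. On this set, $M(r_j)\sim\sqrt{\log(p^2/n)}$. Taking $d_j=1$ there and $d_j=0$ elsewhere gives
$$k_L/\omega_n\ge\sigma_0A/\sqrt{1+q}-o_p(1). \tag{15}$$
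The remainder is uniform over radii at which the order bounds hold uniformly.

### A.4 Proof of Proposition 1

In both cases, $b^\circ=b_1=\mathbf 1_S/s$ is the projection of $\mu$ on the unit $L_1$ ball.

In the first case, (13) and the bound $\max_{i,j}|(\hat\Sigma-I)_{ij}|=O_p(a_n)$ give $\|\hat\mu-\hat\Sigma\hat b_1-\mathbf 1_S\|_\infty=o_p(1)$. By (6), the support of $\hat b_1$ lies in $S$ with probability tending to one.

In the second case, $F_1$ is the unit ball. Let $J$ index the $s$ largest coordinates of $\xi$. Since $s\le\sqrt p$, they all exceed $a_n/2$ with probability tending to one. Also $\xi^T\mathbf 1_S=o_p(sa_n)$. The vector $b=b^\circ+a_n(\mathbf 1_J-\mathbf 1_S)/8$ has $L_1$ norm 1. By (12),
$$\xi^T\hat v\ge\{1/32-o_p(1)\}sa_n^2-Ca_n^2 .$$
Now apply (14). ∎

### A.5 Proof of Theorem 3

The next lemma uses Maurey's sampling argument (Pisier, 1981). Bellec (2019) used that argument to bound localized Gaussian widths; here we keep the leading constant.

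**Lemma 5.** *Let $\xi\sim N(0,t^2\Sigma)$. Let $b'$ and $B>0$ be deterministic, with $\|b'\|_1$ and $B$ bounded. With probability $1-O(p^{-3})$, uniformly over $b$ with $\|b\|_1\le B$ and $\|b-b'\|_\Sigma^2\le Ca_n$,*
$$\xi^T(b-b')\le t\sqrt{\log(p^2/n)}\,\big\{(B^2-\|b'\|_\Sigma^2)_+^{1/2}+o(1)\big\}.$$

*Proof.* Put $r=\lceil\sqrt n/\ell\rceil$, so that $r\to\infty$ and $ra_n\to0$. Call $0$ and the vertices of the $L_1$ ball of radius $B$ atoms. There are at most $\binom{2p+r}{r}\le(9p/r)^r$ averages $\bar b$ of $r$ atoms. By a union bound, with probability $1-O(p^{-3})$, all of them satisfy
$$\xi^T(\bar b-b')\le\{1+o(1)\}\,t\sqrt{r\log(p^2/n)}\;\|\bar b-b'\|_\Sigma .$$
Given $b$, draw the $r$ atoms independently with mean $b$. Then
$$rE\|\bar b-b'\|_\Sigma^2\le r\|b-b'\|_\Sigma^2+B^2-\|b\|_\Sigma^2=B^2-\|b'\|_\Sigma^2+o(1).$$
Average the preceding inequality over the draw and use Jensen's inequality. ∎

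(i) Apply Lemma 5 at every grid point, with $b'=b^\circ$ and $B=L'$. Put $\hat q=\hat b_L^T\hat\Sigma\hat b_L$. By (5) and (13), $\hat q=q+o(1)$ uniformly. Hence (14) gives, uniformly in $L\le L_0$,
$$\frac{k_L}{\omega_n}\le\Big\{\frac{(L^2-\hat q)_+}{1+\hat q}\Big\}^{1/2}+o_p(1).$$
By Lemma 1(ii), $L=c/\nu\le L_0$ and $\hat q=\hat R_c/\nu^2$, with $\nu\ge\hat R_c$. The ratio in braces equals $(c^2-\hat R_c)_+/(\nu^2+\hat R_c)$, and (i) follows.

(ii) We first note that, if $\Delta_p$ is bounded, (5) and (13) give
$$\hat\mu^T\hat b_L=\mu^Tb_L+O(a_n^{1/2})\qquad\text{uniformly in }L\le L_0. \tag{16}$$
Take equal correlations $\rho=R/c^2$, so that $\sigma_0^2=1-\rho$. Let $\mu=(1+a_n^{1/4})\mathbf 1/c$ and $L_0=2c/R$. Then $\beta=\mu/(1-\rho+\rho p)$, and
$$\|\beta\|_1\to c/R,\qquad \Delta_p\to1/R,\qquad \|\beta\|_1/\Delta_p=c/(1+a_n^{1/4}).$$
By (16), the continuous function $L/\hat\mu^T\hat b_L$ is below $c$ at $L=\|\beta\|_1$ and above $c$ at $L=(1+2a_n^{1/4})\|\beta\|_1$. It equals $c$ at some radius between them. At that radius $b^\circ=\beta$ and $\hat R_c=\hat q/(\hat\mu^T\hat b_L)^2\to R$, so $\hat s_c=k_L$ by Lemma 1. By (15),
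$$\frac{\hat s_c}{\omega_n}\ge\frac{\sqrt{1-\rho}\;c/R}{\sqrt{1+1/R}}-o_p(1)=\Big\{\frac{c^2-R}{R(1+R)}\Big\}^{1/2}-o_p(1).$$
Part (i) gives the reverse inequality. ∎

### A.6 Proof of Theorem 4

Take $\sigma_0^2=1-\rho$ and $L_0=3x_1$. By symmetry,
$$b_L=(x/s)\mathbf 1_S-\{A/(p-s)\}\mathbf 1_{S^c}$$
for some $x$ and $A$. For such vectors the constraint is $|x|+|A|\le L$, and
$$Q=\frac{1-\rho}{2s}x^2+\frac\rho2(x-A)^2-\mu_0x+O(1/p).$$
The limiting function is strongly convex, so the minimizers converge uniformly in $L\le L_0$. Its optimality conditions give the minimizer $(x_\kappa,\kappa x_\kappa)$ at $L=(1+\kappa)x_\kappa$, for $0\le\kappa\le1$. They give $(x_1,x_1)$ for $L\ge2x_1$.

The limit of $L/\mu^Tb_L$ is therefore strictly increasing for $L\ge x_0$, and it equals $(1+\kappa)/\mu_0$ at $L=(1+\kappa)x_\kappa$. By (16), continuity and Lemma 1, the budget $c$ corresponds to a random radius $L$ that tends to $(1+\kappa)x_\kappa$ in probability. At this radius $A\to\kappa x_\kappa$ and $q\to q_\kappa>0$. The lower bound is now (15).

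For the upper bound, (13) gives $\|\hat v_S\|_1=O(a_n^{1/2})$. Hence $\xi^T\hat v_S=o(a_n)$ and $\|\hat v_{S^c}\|_\Sigma^2=O(a_n)$. At every grid point, apply Lemma 5 to $(\hat b_L)_{S^c}$, with
$$b'=b^\circ_{S^c},\qquad B=L'-\|b^\circ_S\|_1+a_n^{1/4}.$$
At the radius in question, $B\to\kappa x_\kappa$ and $\|b'\|_\Sigma^2\to\rho\kappa^2x_\kappa^2$. Thus
$$\xi^T\hat v\le t\sqrt{\log(p^2/n)}\,\{\kappa x_\kappa\sqrt{1-\rho}+o_p(1)\},$$
and (14) completes the proof. ∎

### A.7 Proof of Theorem 5

Let $w\neq0$ be a direction. Put $D=w^T\mu/\|w\|_\Sigma$ and $\zeta=w^T(\hat\mu_a-\mu_a)/\|w\|_\Sigma$. The error $W$ of the corresponding rule satisfies
$$W=\tfrac12\Phi(-D+\zeta)+\tfrac12\Phi(-D-\zeta),\qquad \Delta_p-D^2=d(w)^2,\qquad d(w)=\min_{\theta\in\mathbb R}\|\theta w-\beta\|_\Sigma. \tag{17}$$
In model (4), $\Delta_p$ has a positive finite limit. Since $W\ge\Phi(-|D|)$, the excess error is always at least $d(w)^2/C$. If $D>0$, it is at most $C\{d(w)^2+\zeta^2\}$. When $w$ is a function of $(\hat\mu,\hat\Sigma)$, we have $\zeta\sim N(0,1/n)$.

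We shall use
$$\|v\|_\Sigma^2=(1-\rho)\|v\|_2^2+\rho(\mathbf 1^Tv)^2,\qquad \beta=\frac1{1-\rho}\Big(\mu-\frac{\rho s\mu_0}{1-\rho+\rho p}\mathbf 1\Big). \tag{18}$$
In particular, $\mathbf 1^T\beta=O(1/p)$ and $\|\beta_S\|_1\to x_1$. The entries of $\beta$ off $S$ are negative and of order $1/p$.

**Step 1 (lower bound).** We work on (5) and the event of Theorem 1. Let $L>0$ be arbitrary, and let $b=\theta\hat b_L$ attain $d=d(\hat b_L)$. We may assume that $d\le\epsilon_0$ for a small constant $\epsilon_0$. By (18),
$$\|b_S\|_1\le2x_1,\qquad \|b_{S^c}\|_1\ge|\mathbf 1^Tb_{S^c}|\ge x_1/2 .$$
With $B=\|b\|_1$, it follows that $B\ge x_1/2$ and $\|b_{S^c}\|_1\ge B/5$.

We claim that
$$k_L\le CB\sqrt{n\ell}. \tag{19}$$
If $a_nB>\epsilon_0$, this follows from $k_L<n$. Otherwise (5) gives $b^T\hat\Sigma b\ge1/C$ and $|\hat\mu^Tb|\le C$. By (7), $b^T\hat\Sigma b\le\theta\hat\mu^Tb$. Hence $|\theta|\ge1/C$ and $L\le CB$, and Theorem 1 gives (19).

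Apply the Cauchy–Schwarz inequality to $b-\beta$ on the selected coordinates outside $S$:
$$d\ge\sqrt{1-\rho}\;\frac{B/5-Ck_L/p}{\sqrt{k_L}} .$$
By (19), $k_L/p\le CBa_n$. Consequently
$$d^2\ge\frac{B^2}{Ck_L}\ge\frac{1}{C'\sqrt{n\ell}},$$
simultaneously for all $L>0$.

**Step 2 (upper bound).** Take $L=\|\beta\|_1$. Then $b^\circ=\beta$ and $F_L$ is the whole ball. Write $\hat b=\hat b_L$, $r=\|\hat b-\beta\|_\Sigma$, $A=\|\beta_{S^c}\|_1$ and $k=\sqrt{n\ell}$. Represent $\xi$ as $t(\sqrt{1-\rho}\,g+\sqrt\rho\,g'\mathbf 1)$, with independent standard Gaussian $g\in\mathbb R^p$ and $g'\in\mathbb R$.

Choose $\tau$ so that $(p-s)\Phi(-\tau)=k$; then $\tau^2$ has order $\ell$. Let $J=\{j>s:g_j<-\tau\}$. With probability tending to one, $|J|\ge k/2$ and $\max(\|g\|_\infty,|g'|)\le C\sqrt\ell$.

The vector $b=\beta_S-A\mathbf 1_J/|J|$ has $L_1$ norm $L$. It satisfies $\mathbf 1^T(b-\beta)=0$ and $\|b-\beta\|_\Sigma^2\le C/k$. As $a_n^2=o(1/k)$, inequality (12) gives
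$$r^2/4\le\xi^T(\hat b-b)+C/k. \tag{20}$$

By (18), both $\|(\hat b-b)_S\|_1$ and $|\mathbf 1^T(\hat b-b)_{S^c}|$ are at most $Cr$. This has two consequences. First,
$$\xi^T(\hat b-b)=t\sqrt{1-\rho}\sum_{j>s}(g_j+\tau)(\hat b_j-b_j)+O(a_nr).$$
Second, because $\|\hat b\|_1=\|\beta\|_1$,
$$2\sum_{j>s}(\hat b_j)_+=\|\hat b_{S^c}\|_1+\mathbf 1^T\hat b_{S^c}\le Cr .$$
Since $(g_j+\tau)b_j\ge0$ for every $j>s$, we obtain
$$\xi^T(\hat b-b)\le t\Big\{\sum_{j>s}(g_j+\tau)_-^2\Big\}^{1/2}\|\hat b_{S^c}\|_2+Ca_nr .$$

The overshoot of a standard normal variable over $\tau$ is stochastically smaller than an exponential variable with rate $\tau$. The sum in braces therefore has mean at most $2k/\tau^2$, and $t^2k/\tau^2=O(1/k)$. Also $\|\hat b_{S^c}\|_2\le C(r+p^{-1/2})$, and $p\ge k$. Thus (20) becomes
$$r^2\le O_p(k^{-1/2})\,(r+k^{-1/2}),$$
and so $r^2=O_p(1/k)$.

With probability tending to one, $\hat b$ has $D>0$ and $\hat b^T\hat\Sigma\hat b>0$. By Lemma 1, it is then proportional to a ROAD solution with $\hat R_c>0$. The upper bound follows from (17). ∎

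## References

Bak, B. A. and Jensen, J. L. (2014) On oracle efficiency of the ROAD classification rule. arXiv:1405.5989.

Bellec, P. C. (2019) Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, **25**, 3016–3040.

Bellec, P. C. and Zhang, C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, **49**, 1864–1903.

Bickel, P. J. and Levina, E. (2004) Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli*, **10**, 989–1010.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Zhang, L. (2019) High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Statist. Soc. B*, **81**, 675–705.

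Celentano, M., Montanari, A. and Wei, Y. (2023) The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, **51**, 2194–2220.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017) A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, **45**, 39–76.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017) On the prediction performance of the Lasso. *Bernoulli*, **23**, 552–581.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland.

Fan, J. and Fan, Y. (2008) High-dimensional classification using features annealed independence rules. *Ann. Statist.*, **36**, 2605–2637.

Fan, J., Feng, Y. and Tong, X. (2012) A road to classification in high dimensional space: the regularized optimal affine discriminant. *J. R. Statist. Soc. B*, **74**, 745–771. Our numbering follows arXiv:1011.6095.

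Kolar, M. and Liu, H. (2015) Optimal feature selection in high-dimensional discriminant analysis. *IEEE Trans. Inform. Theory*, **61**, 1063–1083.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017) A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, 277–299. Springer.

Mai, Q. and Zou, H. (2013) A note on the connection and equivalence of three sparse linear discriminant analysis methods. *Technometrics*, **55**, 243–246.

Mai, Q., Zou, H. and Yuan, M. (2012) A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika*, **99**, 29–42.

Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Ramer, R. (1974) On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, **15**, 166–187.

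Zhang, C.-H. and Huang, J. (2008) The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.*, **36**, 1567–1594.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, **11**, 752–799.

Zou, H., Hastie, T. and Tibshirani, R. (2007) On the "degrees of freedom" of the lasso. *Ann. Statist.*, **35**, 2173–2192.
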